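\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,amsmath,amsthm,amssymb,mathrsfs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thm}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathscr{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title[Pathwise estimates for Gaussian singular integrals]{Sharp pathwise estimates for Gaussian singular integrals defined by wavelet kernels}
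\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give matching upper and lower bounds for the expected norm of a Gaussian wavelet series $\sum_{I}g_Ic_I\psi_I$, in weak $L^1$ and in every rearrangement invariant Banach function space on $\R$ with finite upper Boyd index. The wavelet is the Haar function or a $C^1$ function with $\abs{\psi}+\abs{\psi'}=O(\abs{x}^{-1-\eps})$. We deduce that the $L^2(\Omega)$ valued weak type $(1,1)$ inequality for $T_\omega f=\sum_I g_I(\omega)\ip{f}{\psi_I}\psi_I$ has no pathwise version. For a finite positive measure $\mu$, one has $\abs{\{\abs{T_\omega\mu}>\lambda\}}=O(1/\lambda)$ as $\lambda\to\infty$ almost surely if and only if $(\mu\times\mu)\{\abs{x-y}\le r\}=O(1/\log\log(1/r))$ as $r\to0$.
\end{abstract}
\maketitle

\section{Introduction}

For $j\in\Z$ let $\D^j$ consist of the intervals $I^j_i=[i2^{-j},(i+1)2^{-j})$, $i\in\Z$, and let $\D=\bigcup_j\D^j$. Throughout, the functions $\psi_I(x)=2^{j/2}\psi(2^jx-i)$, $I=I^j_i$, form a real orthonormal basis of $L^2(\R)$. The wavelet $\psi$ is either the Haar function $\one_{[0,1/2)}-\one_{[1/2,1)}$, in which case we set $\eps=1$, or a $C^1$ function such that, for some $0<\eps\le1$,
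\begin{equation}\label{eq:decay}
\abs{\psi(x)}+\abs{\psi'(x)}\le C(1+\abs{x})^{-1-\eps}.
\end{equation}
Given independent random variables $a_I$ on $(\Omega,\PP)$, the kernel $\sum_Ia_I(\omega)\psi_I(x)\psi_I(y)$ defines the random singular integral
\[
T_\omega f=\sum_{I\in\D}a_I(\omega)\ip{f}{\psi_I}\psi_I .
\]

When the $a_I$ are uniformly bounded, each $T_\omega$ is of weak type $(1,1)$; see \cite{Mey92}. Aimar and G\'omez \cite{AG21} allow unbounded, uniformly subgaussian coefficients. Regarding the kernel as a function with values in $L^2(\Omega)$, they obtain $L^p$ estimates for $1<p<\infty$ and the endpoint inequality
\begin{equation}\label{eq:AG}
\abs{\{x:\norm{T_\omega f(x)}_{L^2(\Omega)}>\lambda\}}\le \frac{C}{\lambda}\norm{f}_{L^1}.
\end{equation}
Their hypotheses include $\sum_I\E\abs{a_I}<\infty$. That condition makes $T_\omega$ almost surely bounded on $L^1$, and it excludes identically distributed coefficients, such as the Rademacher ones discussed at the end of \cite{AG21}. We replace it by $\E a_I=0$. Inequality \eqref{eq:AG} then remains true (see Proposition~\ref{prop:signs}).

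In \eqref{eq:AG} the average in $\omega$ is taken before the size in $x$ is measured. Our purpose is to find out how much is left for a single realization $T_\omega f$. In a Banach lattice of finite cotype, such as $L^p$, the order does not matter: the expected norm of a Gaussian series is equivalent to the norm of its square function \cite[Theorem~1.d.6]{LiTz79}, \cite[Chapter~9]{LeTa91}. Weak type spaces lie outside this theory. Esser, Jaffard and Vedel \cite{EJV23} showed that unbounded multipliers can destroy the boundedness of a wavelet series, and Besov norms of random wavelet series are studied in \cite{HJV24}. Reductions to disjoint sums are known for rearrangement invariant norms of sums of independent functions \cite{JS89} and for symmetric norms of random sequences \cite{GLSW02,MS02}. Our reduction is in the same spirit, but it has to handle overlapping functions of all scales. We know of no earlier two-sided estimate for Gaussian wavelet series with arbitrary coefficients in $L^{p,\infty}$.

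We obtain three kinds of results. First, we associate with an arbitrary sequence $c=(c_I)$ its square function $S(c)=(\sum_Ic_I^2\abs{I}^{-1}\one_I)^{1/2}$ and the numbers
\begin{equation}\label{eq:gamma}
\beta_k=\sup_{\B}\,\min_{I\in\B}\abs{c_I},\qquad \gamma_k=2^{-k/2}\beta_k,\qquad k\in\Z,
\end{equation}
where $\B$ runs over the finite families of disjoint dyadic intervals of total length $2^k$. Let $g_I$ and $g_k$ be independent standard normal variables. If $X$ is $L^{1,\infty}$, or a rearrangement invariant Banach function space with finite upper Boyd index, and $\sum_Ic_I^2\psi_I^2<\infty$ almost everywhere, then
\begin{equation}\label{eq:intro}
\E\Bigl\|\sum_{I\in\D}g_Ic_I\psi_I\Bigr\|_X\simeq\norm{S(c)}_X+\E\Bigl\|\sum_{k\in\Z}g_k\gamma_k\one_{[2^k,2^{k+1})}\Bigr\|_X .
\end{equation}
Thus whatever the square function misses is captured by a single Gaussian variable for each dyadic size. The equivalence holds uniformly for all moments, and the upper bound holds for all independent, centered, uniformly subgaussian coefficients.

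Second, we settle the endpoint for $a_I=g_I$. Consider the property
\begin{equation}\label{eq:K}
\abs{\{x:\abs{T_\omega\mu(x)}>\lambda\}}=O(1/\lambda)\qquad\text{as }\lambda\to\infty.
\end{equation}
For a finite positive measure $\mu$, it holds almost surely if
\[
(\mu\times\mu)\{(x,y):\abs{x-y}\le r\}=O\Bigl(\frac1{\log\log(1/r)}\Bigr)\qquad\text{as }r\to0,
\]
and it fails almost surely otherwise. In particular it fails for explicit integrable functions. The largest rearrangement invariant subset of $L^1$ on which it holds is given by $\int_0^tf^*=O((\log\log\frac1t)^{-1/2})$, where $f^*$ is the decreasing rearrangement. For every finite signed measure we prove the law of the iterated logarithm
\[
\limsup_{t\to0}\frac{t\,(T_\omega\mu)^*(t)}{\sqrt{\log\log(1/t)}}\simeq\Bigl(\sum_{x\in\R}\mu(\{x\})^2\Bigr)^{1/2}\qquad\text{almost surely}.
\]
For comparison, the distribution function of the Hilbert transform of $\mu$ has no logarithmic correction and detects the mass of the whole singular part \cite{HV81}.

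Third, among the spaces with both Boyd indices in $(1,\infty)$ we characterize those in which $\E\norm{T_\omega f}_X\le C\norm{f}_X$ for Gaussian coefficients. This inequality fails in every $L^{p,\infty}$, but it holds in some spaces without finite cotype.

Section~\ref{sec:prob} collects the probabilistic tools and Section~\ref{sec:sq} the estimates for square functions. Formula \eqref{eq:intro} is proved in Section~\ref{sec:main}. We apply it to measures in Section~\ref{sec:end} and to spaces with nontrivial Boyd indices in Section~\ref{sec:ri}. Section~\ref{sec:conc} contains two-sided tail estimates.

\section{Gaussian and subgaussian random vectors}\label{sec:prob}

As in \cite{BLM13,AG21}, a centered random variable $a$ belongs to $\G(\nu)$ if $\E e^{\lambda a}\le e^{\nu\lambda^2/2}$ for all real $\lambda$. In this case $\E a^2\le\nu$ and $\PP\{\abs{a}>t\}\le2e^{-t^2/2\nu}$. The letters $g$ and $r$, when indexed, stand for independent standard normal and Rademacher variables. For $m\ge1$ we write $\E_mZ=(\E\abs{Z}^m)^{1/m}$. The Euclidean norm is denoted by $\abs{\cdot}$.

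Let $Z$ be a seminorm on $\R^n$ with $Z(u)\le\sigma\abs{u}$, $\sigma>0$. The Gaussian concentration inequality \cite[Theorem~5.6]{BLM13} states that
\begin{equation}\label{eq:conc}
\PP\{Z(g)\ge\E Z(g)+t\sigma\}\le e^{-t^2/2},\qquad t>0.
\end{equation}
If $\sigma=\sup_{\abs{u}\le1}Z(u)$, then $Z\ge\abs{\ip{\cdot}{w}}$ for some $w$ with $\abs{w}=\sigma$. Therefore
\begin{equation}\label{eq:mom}
\E_mZ(g)\simeq\E Z(g)+\sqrt m\,\sigma .
\end{equation}
For a countable family $v=(v_k)$ put $v_n^*=\sup_{\#K=n}\min_{k\in K}\abs{v_k}$. We shall use the standard equivalence (see \cite[Lemmas~2.3 and~2.4]{vH17})
\begin{equation}\label{eq:max}
\E\sup_k\abs{g_kv_k}\simeq[v]:=\sup_{n\ge1}v_n^*\sqrt{\log(n+1)} .
\end{equation}
We also need the following consequence of the majorizing measure theorem \cite{Tal87}. It is obtained by combining Theorems~8.5.5 and~8.6.1 of \cite{Ver18}.

\begin{thm}[Talagrand]
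Let $V$ be a centered random vector in $\R^n$ with $\ip{V}{w}\in\G(\abs{w}^2)$ for every $w$. If $Z$ is a seminorm and $\sigma=\sup_{\abs{u}\le1}Z(u)$, then, with an absolute constant $C$,
\[
\PP\{Z(V)>C(\E Z(g)+t\sigma)\}\le2e^{-t^2},\qquad t>0 .
\]
\end{thm}

By \eqref{eq:mom}, this gives $\E_mZ(V)\le C\,\E_mZ(g)$ for all $m\ge1$. We apply it to dependent variables in the following form.

\begin{lemma}\label{lem:orthant}
Let $\xi_1,\dots,\xi_n$ be nonnegative random variables such that
\begin{equation}\label{eq:orthant}
\PP\{\xi_k\ge t_k\text{ for all }k\in K\}\le\exp\Bigl(-\frac12\sum_{k\in K}t_k^2\Bigr)
\end{equation}
for every set of indices $K$ and all $t_k>0$. Let $Z$ be a seminorm which is invariant under changes of sign of the coordinates. Then $\E_mZ(\xi)\le C\,\E_mZ(g)$ for all $m\ge1$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $\cosh(w_k\xi_k)=1+\int_0^\infty w_k\sinh(w_kt)\one_{\{\xi_k\ge t\}}\,dt$, where the integrand is nonnegative. Expanding the product and applying \eqref{eq:orthant} to each term, we get
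\[
\E e^{\sum_kw_kr_k\xi_k}=\E\prod_k\cosh(w_k\xi_k)\le\prod_k\Bigl(1+\int_0^\infty w_k\sinh(w_kt)e^{-t^2/2}\,dt\Bigr).
\]
The last integral equals $w_ke^{w_k^2/2}\int_0^{w_k}e^{-s^2/2}ds\le w_k^2e^{w_k^2/2}$. Hence the product is at most $e^{3\abs{w}^2/2}$, and Talagrand's theorem applies to $V=(r_k\xi_k/\sqrt3)_k$.
\end{proof}

\section{Square functions in rearrangement invariant spaces}\label{sec:sq}

Let $f^*(t)=\inf\{\lambda\ge0:\abs{\{\abs{f}>\lambda\}}\le t\}$. In order to treat weak $L^1$ together with the Banach spaces, we describe a space through the values $f^*(2^k)$.

Let $Y$ be a Banach lattice of sequences indexed by $\Z$ which contains the finitely supported sequences and has the Fatou property. Its norm is taken to be $+\infty$ outside $Y$. Set $(\tau^nx)_k=x_{k+n}$ and assume that, for some $A,\theta>0$ and all $n\ge0$,
\begin{equation}\label{eq:shift}
\norm{\tau^nx}_Y\le A2^{-\theta n}\norm{x}_Y,\qquad\norm{\tau^{-n}x}_Y\le A2^{(1+\eps/4)n}\norm{x}_Y .
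\end{equation}
We then say that the space $X$ defined by
\[
\norm{f}_X=\norm{(f^*(2^k))_{k\in\Z}}_Y
\]
is \emph{admissible}. This functional is a quasinorm, and $\norm{f}_X\le\liminf_n\norm{f_n}_X$ whenever $f_n\to f$ almost everywhere. From now on, implicit constants depend only on $\psi$, $A$ and $\theta$.

There are two main examples. A rearrangement invariant Banach function space in the sense of \cite{BS88} with finite upper Boyd index is admissible up to equivalence, with $\norm{x}_Y=\norm{\sum_kx_k\one_{[2^k,2^{k+1})}}_X$. Here the Boyd indices are normalized so that those of $L^p$ equal $p$. The second example is $\norm{x}_Y=\sup_k\phi_k\abs{x_k}$, with a positive weight $\phi$ for which \eqref{eq:shift} holds. We then write $\norm{f}_\phi$ for $\norm{f}_X$. The weight $\phi_k=2^{k/p}$ gives $L^{p,\infty}$, $1\le p<\infty$. In every admissible space
\begin{equation}\label{eq:lac}
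\Bigl\|\sum_kx_k\one_{[2^k,2^{k+1})}\Bigr\|_X\simeq\norm{x}_Y,
\end{equation}
because the rearrangement of this function at $2^k$ lies between $\abs{x_{k+1}}$ and $\sum_{n\ge0}\abs{x_{k+n}}$.

Fix $q=2+2/\theta$ and put $H_kf=\sum_{n\ge0}2^{n/q}f^*(2^{k+n})$. By \eqref{eq:shift}, and by integrating $\min(f^*,f^*(2^k))^q$, we have
\begin{equation}\label{eq:H}
\norm{(H_kf)_k}_Y\lesssim\norm{f}_X,\qquad\norm{f\one_{\{\abs{f}\le f^*(2^k)\}}}_{L^q}\lesssim2^{k/q}H_kf .
\end{equation}

The results of this section are variants of classical ones, and the arguments follow \cite{Mey92,FJ90}. We give proofs because we need them under \eqref{eq:decay} and for admissible spaces. For a finite signed measure or a function $\mu$, we write $c(\mu)=(\int\psi_I\,d\mu)_I$, and $\norm{\mu}$ for the total variation.

\begin{lemma}\label{lem:classical}
We have $S(c(\mu))^*(t)\lesssim\norm{\mu}/t$ for all $t>0$, and $\norm{S(c(f))}_{L^p}\le C_p\norm{f}_{L^p}$ for $1<p\le2$. For finitely supported $b$ and $2\le p<\infty$, we have $\norm{\sum_Ib_I\psi_I}_{L^p}\le C_p\norm{S(b)}_{L^p}$.
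\end{lemma}

\begin{proof}
For the Haar wavelet and functions $f$, the bounds for $S(c(f))$ are those of the dyadic square function. In the smooth case, the $\ell^2$ valued kernel $\kappa(x,y)=(\abs{I}^{-1/2}\one_I(x)\psi_I(y))_I$ defines an isometry from $L^2$ into $L^2(\ell^2)$. For $2\abs{y-y'}\le\abs{x-y}$ it satisfies
\[
\norm{\kappa(x,y)-\kappa(x,y')}_{\ell^2}\lesssim\sum_j\frac{2^j\min(1,2^j\abs{y-y'})}{(1+2^j\abs{x-y})^{1+\eps}}\lesssim\frac{\abs{y-y'}^{\eps/2}}{\abs{x-y}^{1+\eps/2}},
\]
so vector valued Calder\'on--Zygmund theory \cite{RRT86} gives the same bounds. To pass to measures, convolve $\mu$ with $n\one_{[0,1/n]}$. The coefficients converge because $\psi$ is right continuous, and Fatou's lemma applies. The last assertion follows by duality, since $\abs{\ip{\sum_Ib_I\psi_I}{f}}\le\int S(b)S(c(f))$.
\end{proof}

\begin{proposition}\label{prop:synth}
If $X$ is admissible and $b$ is finitely supported, then $\norm{\sum_Ib_I\psi_I}_X\lesssim\norm{S(b)}_X$.
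\end{proposition}

\begin{proof}
Let $s_l=S(b)^*(2^l)$ and $O_l=\{S(b)>s_l\}$, so that $\abs{O_l}\le2^l$. The families
\[
\mathcal A_l=\{I:b_I\ne0,\ I\subset O_{l+1},\ I\not\subset O_l\}
\]
partition the support of $b$. The smallest interval of $\mathcal A_l$ containing a given point also contains a point outside $O_l$. Hence $S(b\one_{\mathcal A_l})\le s_l\one_{O_{l+1}}$. By Lemma~\ref{lem:classical}, the function $F_l=\sum_{I\in\mathcal A_l}b_I\psi_I$ satisfies $\norm{F_l}_{L^q}\lesssim2^{l/q}s_l$. For fixed $k$, Chebyshev's inequality gives $(\sum_{l\ge k}F_l)^*(2^k)\lesssim H_kS(b)$.

For $l<k$ set $R=2^{1+(k-l)/2}$. Let $\widetilde O_l$ be the union of the concentric dilates $RQ$, where $Q$ runs over the maximal intervals of $\mathcal A_l$. Then $\sum_{l<k}\abs{\widetilde O_l}\le10\cdot2^k$. Let $x_Q$ be the center of $Q$. Since $\abs{b_I}\le s_l\abs{I}^{1/2}$ on $\mathcal A_l$, for $x\notin RQ$ we have
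\[
\sum_{I\in\mathcal A_l,\,I\subset Q}\abs{b_I\psi_I(x)}\lesssim s_l\sum_{I\subset Q}\Bigl(\frac{\abs{I}}{\abs{x-x_Q}}\Bigr)^{1+\eps}\lesssim s_l\Bigl(\frac{\abs{Q}}{\abs{x-x_Q}}\Bigr)^{1+\eps}.
\]
So the integral of $\abs{F_l}$ outside $\widetilde O_l$ is $\lesssim s_l2^lR^{-\eps}$. Using Chebyshev's inequality again, we obtain
\[
\Bigl(\sum_lF_l\Bigr)^*(2^{k+4})\lesssim H_kS(b)+\sum_{n\ge1}2^{-(1+\eps/2)n}s_{k-n}.
\]
The result follows from \eqref{eq:shift} and \eqref{eq:H}.
\end{proof}

Set $\widetilde S(b)=(\sum_Ib_I^2\psi_I^2)^{1/2}$ and fix an enumeration of $\D$. Suppose that $\widetilde S(b)<\infty$ almost everywhere and that the $a_I$ are independent and centered, with bounded variances. By the theorems of Kolmogorov and Fubini, $\sum_Ia_I(\omega)b_I\psi_I(x)$ converges for almost every $(\omega,x)$. All our random series are understood in this sense.

\begin{proposition}\label{prop:signs}
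If $X$ is admissible, then $\norm{S(b)}_X\simeq\norm{\widetilde S(b)}_X$ for every $b$. If moreover $\widetilde S(b)<\infty$ almost everywhere, and $F$ is either $\sum_Ir_Ib_I\psi_I$ or $\sum_Ig_Ib_I\psi_I$, then $\norm{S(b)}_X\lesssim\E\norm{F}_X$.
\end{proposition}

\begin{proof}
Write $S=S(b)$ and $\widetilde S=\widetilde S(b)$, and suppose first that $\widetilde S<\infty$ almost everywhere. Given $0<\lambda<\widetilde S^*(2^k)$, choose $U\subset\{\widetilde S>\lambda\}$ with $\abs{U}=2^k$. Since $\E F(x)^4\le3\widetilde S(x)^4$, the Paley--Zygmund inequality gives $\PP\{\abs{F(x)}>\lambda/2\}\ge1/12$ for almost every $x\in U$. Thus the proportion of $U$ on which $\abs{F}>\lambda/2$ exceeds $1/16$ with probability at least $1/48$. It follows that $\widetilde S^*(2^k)\lesssim\E F^*(2^{k-4})$. As $Y$ is normed, $\norm{\widetilde S}_X\lesssim\E\norm{F}_X$. Applying this bound and Proposition~\ref{prop:synth} to finite Rademacher sums, we also get $\norm{\widetilde S}_X\lesssim\norm{S}_X$ for every $b$.

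It remains to show that $\norm{S}_X\lesssim\norm{\widetilde S}_X$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator. Put $O=\{\widetilde S>\widetilde S^*(2^k)\}$ and $O'=\{\mathcal M\one_O>\eta\}$, with $\eta>0$ a small constant, so that $\abs{O'}\lesssim2^k$. We have $\abs{\psi_I}\gtrsim\abs{I}^{-1/2}$ on a set of measure $\simeq\abs{I}$ contained in a fixed dilate of $I$. If $I\not\subset O'$ and $\eta$ is small enough, half of this set lies outside $O$, whence $\abs{I}^{-1/2}\one_I\lesssim\mathcal M(\psi_I\one_{\R\setminus O})$. The Fefferman--Stein inequality and \eqref{eq:H} give
\[
\norm{S\one_{\R\setminus O'}}_{L^q}\lesssim\norm{\widetilde S\one_{\R\setminus O}}_{L^q}\lesssim2^{k/q}H_k\widetilde S .
\]
Hence $S^*(2^{k+n_0})\lesssim H_k\widetilde S$ for a constant $n_0$, and we conclude by \eqref{eq:shift} and \eqref{eq:H}.
\end{proof}

In particular $\norm{\widetilde S(c(\mu))}_{L^{1,\infty}}\lesssim\norm{\mu}$. So, for independent centered $a_I\in\G(\nu)$, the series $T_\omega\mu$ is defined for every finite measure, and \eqref{eq:AG} holds.

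\section{The norm of the series $\sum_Ia_I(\omega)c_I\psi_I$}\label{sec:main}

Let $\beta_k$ and $\gamma_k$ be given by \eqref{eq:gamma}. The intervals of a family of total length $2^k$ have length at most $2^k$, so
\begin{equation}\label{eq:gammaS}
\gamma_k\le S(c)^*(2^{k-1}).
\end{equation}
We shall use the following packing property.
\begin{itemize}
\item[(P)] If finitely many dyadic intervals of length at most $2^k$ cover a set of measure at least $2^k$, then some of them form a disjoint family of total length exactly $2^k$.
\end{itemize}
To see this, list the maximal intervals by decreasing length. Each partial sum of the lengths is a multiple of the next length, so the partial sums cannot skip the value $2^k$.

\begin{theorem}\label{thm:main}
Let $X$ be admissible and let $c$ satisfy $\widetilde S(c)<\infty$ almost everywhere. Set $F=\sum_Ia_Ic_I\psi_I$ and, for $m\ge1$,
\[
R_m=\norm{S(c)}_X+\E_m\norm{(g_k\gamma_k)_k}_Y .
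\]
\begin{enumerate}[(a)]
\item If the $a_I$ are independent, centered and in $\G(\nu)$, then $\E_m\norm{F}_X\lesssim\sqrt\nu\,R_m$.
\item If $a_I=g_I$, then $\E_m\norm{F}_X\simeq R_m$. If moreover $R_1=\infty$, then $\norm{F}_X=\infty$ almost surely.
\end{enumerate}
The constants do not depend on $c$ or $m$.
\end{theorem}

By \eqref{eq:lac}, the case $m=1$ contains \eqref{eq:intro}.

\begin{proof}[Proof of (a)]
We may assume that $\nu=1$ and $R_m<\infty$. By Fatou's lemma, and since $\gamma_k$ is monotone in the $\abs{c_I}$, we may also assume that $c$ is finitely supported. By Proposition~\ref{prop:synth} it suffices to estimate $S((a_Ic_I)_I)$. The variables $\abs{a_I}$ are independent and stochastically dominated by $C(1+\abs{g_I})$. So, writing $S=S(c)$ and $\Phi=S((g_Ic_I)_I)$, we only have to prove that $\E_m\norm{\Phi}_X\lesssim R_m$.

\emph{Long intervals.} Fix an integer $L\ge1$ with $A2^{-\theta L}\le1/2$. Let $\Phi_k$ and $\Phi_k'$ be the parts of the square function $\Phi$ formed with the intervals $\abs{I}\le2^{k+L}$ and $\abs{I}>2^{k+L}$, respectively. The function $\Phi_k'\le\Phi$ is constant on the dyadic intervals of length $2^{k+L+1}$, so it never exceeds $\Phi^*(2^{k+L})$. Therefore
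\begin{equation}\label{eq:long}
\Phi\le\Phi_k+\Phi^*(2^{k+L}).
\end{equation}
The last term will be absorbed, as in the rearranged good $\lambda$ inequalities of \cite{BK86}.

\emph{Short intervals.} Consider the deterministic set
\[
O_k=\{S>S^*(2^{k-3})\}\cup\bigcup\{I:\abs{I}\le2^{k-3},\ \abs{c_I}>\beta_{k-3}\}.
\]
By (P), $\abs{O_k}\le2^{k-2}$. If $\abs{I}\le2^{k+L}$ and $I\not\subset O_k$, then $\abs{c_I}\le\max_{k-3\le j\le k+L}\beta_j$. This is clear when $\abs{I}\le2^{k-3}$, and otherwise it follows by taking $\B=\{I\}$ in \eqref{eq:gamma}. Set
\[
\sigma_k=2^{1-k/2}\max_{k-3\le j\le k+L}\beta_j\lesssim\sum_{j=-3}^{L}\gamma_{k+j}.
\]
Let $\mathcal U_k$ be the class of sets $U\subset\R\setminus O_k$ with $\abs{U}=2^{k-2}$. For $U\in\mathcal U_k$, the quantity $N_{k,U}(g)=(\abs{U}^{-1}\int_U\Phi_k^2)^{1/2}$ is a seminorm in $g=(g_I)$. It satisfies the two bounds
\begin{equation}\label{eq:two}
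N_{k,U}(g)^2\le\sigma_k^2\sum_Ig_I^2\frac{\abs{U\cap I}}{\abs{I}},\qquad
N_{k,U}(g)\le\Bigl(2^{2-k}\int_{\R\setminus O_k}\Phi^q\Bigr)^{1/q}.
\end{equation}
Let $y_k$ be the expectation of the last expression, which does not depend on $U$. Minkowski's inequality gives $\E_q\Phi(x)\lesssim S(x)$. By \eqref{eq:H}, we get $y_k\lesssim H_{k-3}S$, and so $\norm{(y_k)_k}_Y\lesssim\norm{S}_X$.

\emph{Joint deviations.} Let $K\subset\Z$ be finite. For each value of $g$ there are \emph{pairwise disjoint} sets $U_k\in\mathcal U_k$, $k\in K$, such that $\Phi\ge\Phi^*(2^k)$ on $U_k$. Indeed, choose them in increasing order of $k$. The set $\{\Phi\ge\Phi^*(2^k)\}$ has measure at least $2^k$, while $O_k$ and the sets already chosen have total measure at most $2^{k-1}$. For these sets, \eqref{eq:long} gives
\begin{equation}\label{eq:sel}
\Phi^*(2^k)-\Phi^*(2^{k+L})\le N_{k,U_k}(g),\qquad k\in K.
\end{equation}
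Define
\[
\xi_k=\sigma_k^{-1}\bigl(\Phi^*(2^k)-\Phi^*(2^{k+L})-y_k\bigr)_+ .
\]
If $\sigma_k=0$, the positive part vanishes by \eqref{eq:two} and \eqref{eq:sel}, and we put $\xi_k=0$.

We claim that the $\xi_k$ satisfy \eqref{eq:orthant}. Let $t=(t_k)_{k\in K}$ have positive entries. We may assume that $\sigma_k>0$ on $K$. Consider the seminorm
\[
Z(g)=\sup\sum_{k\in K}t_k\sigma_k^{-1}N_{k,U_k}(g),
\]
where the supremum is over all choices of pairwise disjoint sets $U_k\in\mathcal U_k$. Disjointness implies $\sum_k\abs{U_k\cap I}\le\abs{I}$. So the first bound in \eqref{eq:two} and the Cauchy--Schwarz inequality give $Z(g)\le\abs{t}\abs{g}$. The second bound gives $\E Z(g)\le\sum_kt_k\sigma_k^{-1}y_k$. If $\xi_k\ge t_k$ for all $k\in K$, then by \eqref{eq:sel}
\[
Z(g)\ge\sum_{k\in K}t_k(t_k+\sigma_k^{-1}y_k)\ge\E Z(g)+\abs{t}^2 .
\]
By \eqref{eq:conc}, this event has probability at most $e^{-\abs{t}^2/2}$. The claim is proved.

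\emph{Conclusion.} Since $\Phi^*(2^k)\le\Phi^*(2^{k+L})+y_k+\sigma_k\xi_k$, we have
\[
\norm{\Phi}_X\le\tfrac12\norm{\Phi}_X+C\norm{S}_X+\norm{(\sigma_k\xi_k)_k}_Y ,
\]
and $\norm{\Phi}_X<\infty$ because $c$ is finitely supported. Lemma~\ref{lem:orthant} and the Fatou property of $Y$ give
\[
\E_m\norm{(\sigma_k\xi_k)_k}_Y\lesssim\E_m\norm{(\sigma_kg_k)_k}_Y\lesssim\sum_{j=-3}^L\E_m\norm{(\gamma_{k+j}g_{k+j})_k}_Y\lesssim\E_m\norm{(\gamma_kg_k)_k}_Y .
\]
In the last two steps we used that $(g_{k+j})_k$ has the law of $(g_k)_k$, and then \eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of (b)]
Proposition~\ref{prop:signs} gives $\norm{S(c)}_X\lesssim\E\norm{F}_X$. For the lower bound we may therefore assume that $\norm{S(c)}_X<\infty$, so that all $\beta_k$ are finite. Let $\Phi=S((g_Ic_I)_I)$. The same proposition, applied conditionally on $(\abs{g_I})_I$, gives $\E_m\norm{\Phi}_X\lesssim\E_m\norm{F}_X$.

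Let $K$ be a finite set of integers of the same parity. For $k\in K$ choose a family $\B_k$ as in \eqref{eq:gamma} on which $\abs{c_I}\ge\beta_k/2$. Let $\B_k'$ be obtained from $\B_k$ by deleting the members of the families $\B_j$ with $j\in K$, $j<k$. The deleted intervals have total length at most $2^k/3$, so $\B_k'$ has total length at least $\frac23\,2^k$. No interval belongs to two of the families $\B_k'$. Hence the variables
\[
\zeta_k=\Bigl(\sum_{I\in\B_k'}\abs{g_I}\bigl(2^k/\abs{I}\bigr)^{1/2}\one_I\Bigr)^*(2^{k-2})
\]
are independent, and $\Phi^*(2^{k-2})\ge\gamma_k\zeta_k/2$.

We bound the tail of $\zeta_k$ from below. Let $u_I=(\abs{I}/2^k)^{1/2}$ for $I\in\B_k'$, so that $\abs{u}\le1$. For $t>0$ let $B$ be the set of vectors $(x_I)_{I\in\B_k'}$ such that the intervals with $x_I\ge tu_I$ make up at least half of the total length of $\B_k'$. If $g\in B$, then $\zeta_k\ge t$. By symmetry, a change of variables and the Cauchy--Schwarz inequality,
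\[
\tfrac12\le\PP\{g+tu\in B\}=\E\bigl(\one_B(g)e^{t\ip{g}{u}-t^2\abs{u}^2/2}\bigr)\le\PP\{g\in B\}^{1/2}e^{t^2/2}.
\]
Thus $\PP\{\zeta_k\ge t\}\ge\frac14e^{-t^2}\ge\frac14\PP\{\abs{g_k}\ge\sqrt2\,t\}$. So $\zeta_k$ stochastically dominates $\chi_k\abs{g_k}/\sqrt2$, where the $\chi_k$ are further independent Bernoulli variables of mean $1/4$. Jensen's inequality in the $\chi_k$ gives
\[
\E_m\norm{(g_k\gamma_k)_{k\in K}}_Y\lesssim\E_m\norm{(\zeta_k\gamma_k)_{k\in K}}_Y\lesssim\E_m\norm{\Phi}_X .
\]
Letting $K$ exhaust the even and then the odd integers, we obtain $R_m\lesssim\E_m\norm{F}_X$.

For the last assertion we use Fernique's rotation argument \cite{Fer70}, which works for quasinorms. Each $\psi_I$ belongs to $X$, by Proposition~\ref{prop:synth} and \eqref{eq:lac}. Hence $\{\norm{F}_X<\infty\}$ is a tail event. Suppose that it has probability one, and choose $s>0$ with $\PP\{\norm{F}_X\le s\}\ge2/3$. If $F'$ is an independent copy of $F$, then $(F\pm F')/\sqrt2$ are also two independent copies. With $C_0$ the constant of the quasi-triangle inequality, this yields
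\[
\PP\{\norm{F}_X\le s\}\,\PP\{\norm{F}_X>C_0(\sqrt2\,t+s)\}\le\PP\{\norm{F}_X>t\}^2 .
\]
Iterating from $t=s$, we get $\PP\{\norm{F}_X>(3C_0)^ns\}\le2^{-2^n}$. So $\E\norm{F}_X<\infty$, and therefore $R_1<\infty$.
\end{proof}

For weak type spaces, \eqref{eq:max} turns the Gaussian case into the explicit formula
\begin{equation}\label{eq:weak}
\E\Bigl\|\sum_Ig_Ic_I\psi_I\Bigr\|_\phi\simeq\norm{S(c)}_\phi+[(\phi_k\gamma_k)_k].
\end{equation}
The condition on the upper Boyd index cannot simply be dropped from \eqref{eq:intro}. Take $X=L^\infty$, the Haar wavelet, and $c$ the indicator of a family of $n$ unit intervals. Then the left side is of order $\sqrt{\log n}$, while the right side stays bounded.

\section{$T_\omega$ on finite measures. The weak type $(1,1)$ endpoint}\label{sec:end}

In this section and the next one, $a_I=g_I$. By Theorem~\ref{thm:main}(a), the upper bounds in Theorems~\ref{thm:range} and~\ref{thm:crit} remain valid, with a factor $\sqrt\nu$, for independent centered $a_I\in\G(\nu)$. Given a finite signed measure $\mu$, we take $c=c(\mu)$ and put
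\[
v_k=2^k\gamma_k=2^{k/2}\beta_k,\qquad\rho(r)=(\abs{\mu}\times\abs{\mu})\{(x,y):\abs{x-y}\le r\}.
\]
We also write $\ell(t)=\log(2+\abs{\log t})$. The next three lemmas compare $v_k$ with $\rho$. Intervals and their dilates are taken half open.

\begin{lemma}\label{lem:upper}
For every $k\in\Z$ we have $v_k^2\lesssim\rho(2^k)$.
\end{lemma}

\begin{proof}
Let $\B$ be a finite disjoint family of total length $2^k$ on which $\abs{c_I}\ge b>0$. We have $\abs{\psi_I}\lesssim\abs{I}^{-1/2}\sum_{n\ge0}2^{-n(1+\eps)}\one_{2^nI}$. So each $I\in\B$ has a dilate $J=2^nI$ with $\abs{\mu}(J)\gtrsim b2^n\abs{I}^{1/2}$. Cut $J$ into $2^n$ intervals of length $\abs{I}\le2^k$. By the Cauchy--Schwarz inequality,
\[
(\abs{\mu}\times\abs{\mu})\{(x,y)\in J\times J:\abs{x-y}\le2^k\}\ge2^{-n}\abs{\mu}(J)^2\gtrsim b^2\abs{J}.
\]
By Vitali's lemma, some of the intervals $J$ form a disjoint family of total length at least $2^k/3$. Adding over them gives $\rho(2^k)\gtrsim2^kb^2$.
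\end{proof}

\begin{lemma}\label{lem:detect}
There is a constant $M=M(\psi)$ with the following property. Let $\mu\ge0$ and $b>0$, and let $J$ be an interval such that $\mu(J)\ge b\abs{J}^{1/2}$ and $\mu(2^nJ)\le b\abs{2^nJ}^{1/2}$ for all $n\ge1$. Then there is $I\in\D$ with $I\subset MJ$, $\abs{I}\ge\abs{J}/M$ and $\abs{c_I}\ge b/M$.
\end{lemma}

\begin{proof}
Let $z$ be the center and $s$ the length of $J$, and set $w(x)=(1+\abs{x})^{-1-\eps/2}$. The hypothesis implies
\begin{equation}\label{eq:growth}
\int w\Bigl(\frac{x-z}{R}\Bigr)d\mu(x)\lesssim bR^{1/2},\qquad R\ge s.
\end{equation}
Choose $\varphi$ with $\one_J\le\varphi\le\one_{2J}$ and Lipschitz constant $2/s$, and let $\varphi_j=\sum_{I\in\D^j}\ip{\varphi}{\psi_I}\psi_I$. The kernel of this projection is bounded by $C2^j(1+2^j\abs{x-y})^{-1-\eps}$. It has integral zero in $y$, because an integrable wavelet has mean zero \cite{HW96}. Consequently
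\[
\abs{\varphi_j(x)}\lesssim
\begin{cases}
2^js\,w(2^j(x-z))&\text{if }2^js\le1,\\
(2^js)^{-\eps/2}\,w((x-z)/s)&\text{if }2^js>1.
\end{cases}
\]
The cancellation is needed only in the second case with $x\in4J$, where we use $\abs{\varphi(x)-\varphi(y)}\lesssim(\abs{x-y}/s)^{\eps/2}$.

Thus $\sum_j\varphi_j$ converges uniformly. By right continuity, its sum is $\varphi$ at every point. By \eqref{eq:growth},
\[
\int\abs{\varphi_j}\,d\mu\lesssim bs^{1/2}\min\bigl((2^js)^{1/2},(2^js)^{-\eps/2}\bigr).
\]
Since $\int\varphi\,d\mu\ge bs^{1/2}$, there is a constant $C_1=C_1(\psi)$ such that
\begin{equation}\label{eq:middle}
\sum_{s/C_1\le\abs{I}\le C_1s}\abs{\ip{\varphi}{\psi_I}}\,\abs{c_I}\ge\tfrac12bs^{1/2}.
\end{equation}
For the intervals in this sum put $d_I=(x_I-z)/s$, where $x_I$ is the center of $I$. Then
\[
\abs{\ip{\varphi}{\psi_I}}\lesssim s^{1/2}(1+\abs{d_I})^{-\eps/2}w(d_I),\qquad\abs{\psi_I(x)}\lesssim s^{-1/2}w\Bigl(\frac{x-z}{s}-d_I\Bigr),
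\]
and $\sum_Iw(d_I)w(u-d_I)\lesssim w(u)$ for all $u$. By \eqref{eq:growth}, the terms of \eqref{eq:middle} with $\abs{d_I}>D$ add up to at most $CD^{-\eps/2}bs^{1/2}$. For a large constant $D$, the remaining terms add up to at least $bs^{1/2}/4$. Their number is bounded, so one of them has $\abs{c_I}\gtrsim b$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\mu$ be a probability measure and $e_N=\sum_{Q\in\D^N}\mu(Q)^2$. If $0<b\le2^{N/2}e_N/2$, then there is $k\in\Z$ with $v_k^2\gtrsim e_N$ and $e_N\lesssim2^kb^2\lesssim1$.
\end{lemma}

\begin{proof}
Call an interval $J$ heavy if $\mu(J)\ge b\abs{J}^{1/2}$. Only finitely many $Q\in\D^N$ are heavy, and the others contribute at most $b2^{-N/2}\le e_N/2$ to $e_N$. For each heavy $Q\in\D^N$ take its largest heavy dilate $2^nQ$, $n\ge0$. By Vitali's lemma, among these dilates there are disjoint intervals $J_i$ such that every heavy $Q\in\D^N$ lies in some $4J_i$. As $4J_i$ is not heavy,
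\[
\frac{e_N}2\le\sum_i\mu(4J_i)^2\le4b^2\sum_i\abs{J_i}\le4\sum_i\mu(J_i)^2\le4 .
\]
Let $I_i$ be the interval given by Lemma~\ref{lem:detect} for $J_i$, and let $V=\bigcup_iI_i$. Then $\abs{V}\le M\sum_i\abs{J_i}$, and $\mathcal M\one_V\ge M^{-2}$ on every $J_i$. Hence $\abs{V}\simeq\sum_i\abs{J_i}$. Choose $k$ with $2^k\le\abs{V}<2^{k+1}$, so that $e_N\lesssim2^kb^2\lesssim1$. All the $I_i$ have length at most $2^k$, and (P) gives $\beta_k\ge b/M$. Thus $v_k^2\gtrsim2^kb^2\gtrsim e_N$.
\end{proof}

We first determine which admissible spaces can replace weak $L^1$.

\begin{theorem}\label{thm:range}
For every admissible space $X$,
\[
\sup_{\norm{f}_{L^1}\le1}\E\norm{T_\omega f}_X\simeq\sup_{\norm{\mu}\le1}\E\norm{T_\omega\mu}_X\simeq\E\norm{(2^{-k}g_k)_k}_Y .
\]
These quantities are infinite for $X=L^{1,\infty}$. On the other hand,
\begin{equation}\label{eq:range}
\E\sup_{t>0}\frac{t\,(T_\omega\mu)^*(t)}{\sqrt{\ell(t)}}\lesssim\norm{\mu}.
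\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:classical} and \eqref{eq:gammaS}, both $S(c)^*(2^k)$ and $\gamma_k$ are $\lesssim2^{-k}\norm{\mu}$. Since $\norm{(2^{-k})_k}_Y\lesssim\E\norm{(2^{-k}g_k)_k}_Y$, Theorem~\ref{thm:main} gives the upper bound.

Lemma~\ref{lem:detect}, applied to $\delta_0$, shows that $\psi(-i_0)\ne0$ for some $i_0\in\Z$. Let $f_n=n\one_{[0,1/n]}$. Taking $\B=\{I^{-k}_{i_0}\}$ in \eqref{eq:gamma}, we see that $\liminf_n\gamma_k(f_n)\ge2^{-k}\abs{\psi(-i_0)}$ for every $k$. The lower bound follows from Theorem~\ref{thm:main}(b) and Fatou's lemma.

The last two assertions follow from \eqref{eq:max}, applied to the admissible weights $2^k$ and $2^k(\log(2+\abs{k}))^{-1/2}$.
\end{proof}

Large scales already prevent $T_\omega\mu$ from belonging to $L^{1,\infty}(\R)$ when $\mu(\R)\ne0$. Indeed, $\liminf_{k\to+\infty}v_k>0$ in that case, as one sees from the intervals $I_{i_0}^{-k}$, or from $I_0^{-k}$ and $I_{-1}^{-k}$ for the Haar wavelet. The finer question concerns large values. Put
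\[
W(F)=\sup_{0<t\le1}tF^*(t).
\]
Property \eqref{eq:K} is equivalent to $W(T_\omega\mu)<\infty$.

\begin{theorem}\label{thm:crit}
For every finite signed measure $\mu$,
\[
\norm{\mu}+\E\,W(T_\omega\mu)\simeq\norm{\mu}+[(v_k)_{k\le0}]\lesssim\norm{\mu}+\sup_{0<r\le1}\bigl(\ell(r)\rho(r)\bigr)^{1/2}.
\]
If the middle expression is infinite, then $W(T_\omega\mu)=\infty$ almost surely. If $\mu\ge0$, the three expressions are equivalent.
\end{theorem}

\begin{proof}
Take the admissible weight $\phi_k=\min(2^k,2^{k/2})$. Then
\[
\norm{F}_\phi\simeq W(F)+\sup_{k>0}2^{k/2}F^*(2^k).
\]
For $F=T_\omega\mu$, the last supremum has expectation $\lesssim\norm{\mu}$ by \eqref{eq:range}. Moreover $\norm{S(c)}_\phi\lesssim\norm{\mu}$, and $\phi_k\gamma_k$ equals $v_k$ for $k\le0$ and is $\lesssim2^{-k/2}\norm{\mu}$ for $k>0$. So the first equivalence follows from \eqref{eq:weak}, and the almost sure assertion from Theorem~\ref{thm:main}(b).

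Write $v=(v_k)_{k\le0}$. Since $\rho$ is nondecreasing, Lemma~\ref{lem:upper} gives $(v_n^*)^2\lesssim\rho(2^{1-n})$. This proves the inequality.

Now let $\mu\ge0$, normalized so that $\norm{\mu}=1$. As $\rho(2^{-N})\le3e_N$, it suffices to show that $e_N\log N\lesssim1+[v]^2$ for all $N$ larger than a constant. We may assume that $e_N\ge1/\log N$. For each integer $j\in[N/4,N/2]$, Lemma~\ref{lem:lower} applies with $b=2^{j/2}$. It yields an integer $k(j)$ with
\[
v_{k(j)}^2\gtrsim e_N,\qquad\abs{k(j)+j}\lesssim\log\log N .
\]
For large $N$, all the $k(j)$ are negative and at least $\sqrt N$ of them are distinct. Hence $[v]^2\gtrsim e_N\log N$.
\end{proof}

\begin{corollary}\label{cor:domain}
Let $h\ge0$ be nonincreasing and integrable on $(0,\infty)$. If
\begin{equation}\label{eq:marc}
\int_0^th=O\bigl((\log\log(1/t))^{-1/2}\bigr)\qquad\text{as }t\to0,
\end{equation}
then \eqref{eq:K} holds almost surely for every $f$ with $f^*\le h$. Otherwise \eqref{eq:K} fails almost surely for $f=h\one_{(0,\infty)}$.
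\end{corollary}

\begin{proof}
Split $\abs{f}$ at the height $f^*(\sqrt r)\le\norm{f}_{L^1}/\sqrt r$. The part above this height is supported on a set of measure at most $\sqrt r$. Hence
\[
\rho(r)\le\Bigl(\int_0^{\sqrt r}f^*\Bigr)^2+4\sqrt r\,\norm{f}_{L^1}^2 .
\]
For $f=h\one_{(0,\infty)}$ we also have $\rho(r)\ge(\int_0^rh)^2$. Both assertions now follow from Theorem~\ref{thm:crit}.
\end{proof}

For example, for $s>1$ and small $x_0>0$ consider the integrable function
\[
f_s(x)=\frac{\one_{(0,x_0)}(x)}{x\,\log(1/x)\,(\log\log(1/x))^{s}} .
\]
Then \eqref{eq:K} holds almost surely if $s\ge3/2$ and fails almost surely if $s<3/2$. Condition \eqref{eq:marc} is satisfied by the rearrangement of every function in $L\sqrt{\log\log L}$. The function $f_{3/2}$ shows that this Orlicz class is not the largest possible one.

\begin{theorem}\label{thm:lil}
For every finite signed measure $\mu$, the random variable
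\[
\Lambda(\mu)=\limsup_{t\to0}\frac{t\,(T_\omega\mu)^*(t)}{\sqrt{\log\log(1/t)}}
\]
is almost surely constant, and $\Lambda(\mu)\simeq\alpha(\mu):=(\sum_x\mu(\{x\})^2)^{1/2}$.
\end{theorem}

\begin{proof}
Changing finitely many $g_I$ changes $T_\omega\mu$, and hence its rearrangement, by a bounded function. So $\Lambda(\mu)$ is constant by the zero--one law. The weights
\[
\phi^N_k=\min(2^k,2^{k/2})\,(\log(N+\abs{k}))^{-1/2},\qquad N\ge2,
\]
satisfy \eqref{eq:shift} with constants independent of $N$. By \eqref{eq:range}, the variables $\norm{T_\omega\mu}_{\phi^N}$ are integrable, and as $N\to\infty$ they decrease almost surely to
\[
\limsup_{k\to-\infty}2^k(T_\omega\mu)^*(2^k)(\log\abs{k})^{-1/2}\simeq\Lambda(\mu).
\]
In \eqref{eq:weak}, the square function and the indices $k>0$ contribute $O(\norm{\mu}/\sqrt{\log N})$. Therefore
\begin{equation}\label{eq:lim}
\Lambda(\mu)\simeq\lim_{N\to\infty}\Bigl[\Bigl(\frac{v_k}{\sqrt{\log(N+\abs{k})}}\Bigr)_{k\le0}\Bigr].
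\end{equation}
Since $\rho(r)\to\alpha(\mu)^2$ as $r\to0$, Lemma~\ref{lem:upper} gives $\Lambda(\mu)\lesssim\alpha(\mu)$.

For the converse, suppose first that $\mu=\sum_i\lambda_i\delta_{x_i}$ is a finite sum, with distinct $x_i$ and $\lambda_i\ne0$. Given $b>0$, apply Lemma~\ref{lem:detect} to $\abs{\lambda_i}\delta_{x_i}$ and to the interval with center $x_i$ and length $\lambda_i^2/b^2$. We obtain intervals $I_i$ with $\abs{I_i}\simeq\lambda_i^2/b^2$ and $\abs{\lambda_i\psi_{I_i}(x_i)}\ge b/M$, which shrink to $x_i$ as $b\to\infty$. Also $\psi_{I_i}(x_l)\to0$ for $l\ne i$. So for all large $b$ the $I_i$ are disjoint and $\abs{c_{I_i}}\ge b/(2M)$. By (P), there is $k$ with $2^k\simeq\alpha(\mu)^2/b^2$ and $v_k\gtrsim\alpha(\mu)$. The set of such $k$ has bounded gaps near $-\infty$. Hence the bracket in \eqref{eq:lim} is $\gtrsim\alpha(\mu)$ for every $N$.

In general, let $\mu_0$ be the restriction of $\mu$ to a finite set of its atoms. Then
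\[
\alpha(\mu_0)\lesssim\Lambda(\mu_0)\le2\Lambda(\mu)+2\Lambda(\mu_0-\mu)\lesssim\Lambda(\mu)+\alpha(\mu-\mu_0).
\]
Letting the finite set exhaust the atoms completes the proof.
\end{proof}

\section{$T_\omega$ on spaces with nontrivial Boyd indices}\label{sec:ri}

\begin{theorem}\label{thm:ri}
Let $X$ be a rearrangement invariant Banach function space on $\R$ with both Boyd indices in $(1,\infty)$, and let $\norm{x}_Y=\norm{\sum_kx_k\one_{[2^k,2^{k+1})}}_X$. For $a_I=g_I$, the following are equivalent.
\begin{enumerate}[(i)]
\item There is $C$ such that $\E\norm{T_\omega f}_X\le C\norm{f}_X$ for every $f\in X$.
\item There is $C$ such that $\E\norm{(g_kx_k)_k}_Y\le C\norm{x}_Y$ for every $x\in Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:classical} and Proposition~\ref{prop:synth}, the finite sums $f\mapsto\sum\pm\ip{f}{\psi_I}\psi_I$ are uniformly bounded on $L^p$ for each $1<p\le2$. By duality the same holds for $2<p<\infty$, and by Boyd's interpolation theorem \cite{BS88} it holds on $X$. Proposition~\ref{prop:signs} then gives $\norm{S(c(f))}_X\le C\norm{f}_X$. So (ii) implies (i), by \eqref{eq:gammaS} and Theorem~\ref{thm:main}.

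Conversely, let $x$ be finitely supported and set
\begin{equation}\label{eq:test}
f=\sum_k2^{k/2}x_k\psi_{[2^k,2^{k+1})}.
\end{equation}
Then $\gamma_k\ge\abs{x_k}$, and $\norm{f}_X\lesssim\norm{x}_Y$ by Proposition~\ref{prop:synth}. So (i) implies (ii), by Theorem~\ref{thm:main}(b) and the Fatou property.
\end{proof}

Condition (ii) fails for $L^{p,\infty}$, $1<p<\infty$. More explicitly, take $x_k=2^{-k/p}\one_{\{k<0\}}$ in \eqref{eq:test}. The series converges in $L^1$ to a function $f\in L^{p,\infty}$, and $T_\omega f\notin L^{p,\infty}$ almost surely by Theorem~\ref{thm:main}(b).

Finite cotype, however, is not necessary. Consider
\[
\norm{x}_Y=\Bigl(\sum_k2^kx_k^2\Bigr)^{1/2}+\sup_{n\ge0}\sum_{2^n\le k<2^{n+1}}2^{k/2}\abs{x_k}.
\]
Then $\norm{\tau^jx}_Y\le2^{-j/2}(1+\abs{j}^{1/2})\norm{x}_Y$ for all $j\in\Z$. So the associated space $X$ has both Boyd indices equal to $2$, and replacing $f^*(t)$ by $t^{-1}\int_0^tf^*$ gives an equivalent norm. The sequences $(2^{-n-k/2}\one_{\{2^n\le k<2^{n+1}\}})_k$, $n\ge0$, are equivalent to the unit vector basis of $c_0$. By \eqref{eq:lac}, $X$ does not have finite cotype. Nevertheless (ii) holds, because the block sums $B_n=\sum_{2^n\le k<2^{n+1}}2^{k/2}\abs{g_kx_k}$ satisfy
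\[
\E\sup_nB_n\le\sup_n\E B_n+\Bigl(\sum_n\operatorname{Var}B_n\Bigr)^{1/2}\le\norm{x}_Y .
\]

\section{Concentration}\label{sec:conc}

The concentration inequalities of \cite[Section~6]{AG21} concern the kernel and the values $T_\omega f(x)$ at fixed points. Since Theorem~\ref{thm:main} is uniform in $m$, it gives tail estimates for the norm of the whole function. For Gaussian coefficients they are sharp up to constants.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, assume that $R_1<\infty$, and let
\[
\sigma=\sup\Bigl\{\norm{(u_k\gamma_k)_k}_Y:\sum_ku_k^2\le1\Bigr\}.
\]
There is $C=C(\psi,A,\theta)$ such that the following hold for every $t\ge1$.
\begin{enumerate}[(A)]
\item If the $a_I$ are independent, centered and in $\G(\nu)$, then
\[
\PP\{\norm{F}_X>C\sqrt\nu\,(R_1+t\sigma)\}\le e^{-t^2}.
\]
\item If $a_I=g_I$, then
\[
\PP\{\norm{F}_X\ge(R_1+t\sigma)/C\}\ge e^{-Ct^2}.
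\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:mom} and the Fatou property, $R_m\simeq R_1+\sqrt m\,\sigma$. Take $m=t^2$. Then (A) follows from Markov's inequality for $\norm{F}_X^m$. For (B), Theorem~\ref{thm:main} gives $\E_{2m}\norm{F}_X\lesssim\E_m\norm{F}_X\simeq R_1+t\sigma$, and we apply the Paley--Zygmund inequality to $\norm{F}_X^m$.
\end{proof}

For $X=L^{p,\infty}$ we have $\sigma=\sup_k2^{k/p}\gamma_k$. In particular $\sigma\lesssim\norm{\mu}$ when $F=T_\omega\mu$ and $X=L^{1,\infty}$. Thus the total variation of $\mu$ controls the size of the large deviations of the weak $L^1$ norm, although by Theorem~\ref{thm:range} it does not control its expectation.

\end{document}
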